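\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\trap}{\mathrm{trap}}

\title{Counting Misses: A Short Proof of the Large-Budget Limits\\ for Search-Aligned Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model that guides proof search can be trained for that search by reweighting its per-tactic cross-entropy gradients. The main theorem of Ousherovitch and Tewari determines the large-budget limits of these weights: they vanish when search can always recover from a miss, and approach an explicit positive value when a miss can be permanent. We give a simpler proof. Under a shared budget, the weight of a tactic is an affine function of the expected number of times it is missed in a successful run. As the budget grows, this count becomes geometric, and the limit is read off from its mean. One calculation covers the training surrogate, recoverable excursions, and permanent absorption, and it needs no bound on excursion lengths. It also avoids the original proof's exchange of a limit and a derivative, whose stated justification we show can fail. For completeness, we prove the two accompanying finite-budget theorems as well.
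\end{abstract}

\section{Introduction}

In Automated Theorem Proving (ATP), a Large Language Model (LLM) often proposes tactics to a search procedure that can try again after a mistake. Cross-Entropy (CE) training ignores these further attempts and gives every demonstrated tactic weight one. Compute-Aligned Training (CAT) instead weights a tactic by its influence on the probability that search succeeds.

\citet{ot2026direct} develop CAT for tree search. A demonstration does not show what follows a mistake, so they train on a surrogate and compare its weights with the deployed ones. Two of their theorems make this comparison at a fixed budget. The third, which we refer to as the main theorem, determines when the error disappears as the budget grows.

The substantial part of that theorem concerns proof steps that share one budget. Its original proof first expresses the surrogate weight through an independent copy of a geometric waiting time, and uses closure properties of log-concave sequences to show that this weight is monotone in the budget. It then handles deterministic excursions by rescaling the budget. Finally, it handles absorption by differentiating the limiting success probability, appealing to monotonicity to exchange the limit with the derivative.\footnote{See Lemma~3, Proposition~3, and Proposition~6 of \citet{ot2026direct}, in that order.}

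We replace these steps by a count of misses. At a finite budget the success probability is a polynomial, and differentiating it gives
\[
    \text{weight of step } t
    \;=\; 1-\frac{p_t}{1-p_t}\,
    \E[\text{misses at step } t \mid \text{success}],
\]
where $p_t$ is the probability of the demonstrated tactic. The budget appears only in the conditioning event. That event increases to the event that no miss is permanent, given which the number of misses is geometric.

\subsection{Related Work}

\textbf{Test-Time Aligned Training.} \citet{chen2025} train directly for Pass@$N$, and \citet{ot2026cat} treat further strategies such as majority vote. The models and all three theorems considered here are due to \citet{ot2026direct}, whose proof of the main theorem is the only earlier one we know. Their Pass@$N$ argument is already short, and we only condense it. Our simplification concerns the shared budget.

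\textbf{Success-Conditioned Gradients.} The gradient of a log success probability is the mean score of a successful sample. This is a form of the likelihood-ratio identity behind REINFORCE \citep{williams1992}, and it is stated for LLM training by \citet{davis2025} and \citet[Theorem~1]{tajwar2026}. Our miss-count formula is its instance for a geometric variable. We derive that instance directly.

\textbf{Monotonicity by Coupling.} One of the finite-budget theorems needs a monotonicity property of the kind studied by \citet{efron1965}. We obtain it from the standard second-class-particle coupling for zero-range processes; see, for example, \citet{andjel2000}. \citet{adan1989} give a related sample-path comparison for closed queueing networks. The proof of the main theorem does not use this property.

\subsection{Contributions}
\begin{itemize}[leftmargin=*,topsep=0pt]
    \item \textbf{A Short Proof of the Large-Budget Limits.} We prove the main theorem in full (Theorem~\ref{thm:scaling}). The shared-budget part takes the derivative of a finite sum, one application of monotone convergence, and the mean of a geometric distribution.
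    \item \textbf{Weaker Hypotheses and a Repaired Step.} Finite excursion costs may be dependent and unbounded. A two-step example shows that the monotonicity invoked in the original proof can fail under the original hypotheses.
    \item \textbf{The Finite-Budget Bracket without Log-Concavity.} The same miss count reduces Theorem~\ref{thm:trap} to a coupling with one extra token.
\end{itemize}

\section{Gradient Weights for Search-Aligned Training}
\label{sec:weights}

This section recalls the two search models and computes their weights at a finite budget.

\subsection{Setup}

A demonstration is a proof $\tau^*=(x_0,y_1^*,x_1,\ldots,y_L^*,x_L)$. At state $x_{s-1}$ the policy samples the demonstrated tactic $y_s^*$ with probability $p_s\in(0,1)$, and any other sample is a \emph{miss}. A success probability $J>0$ assigns step $t$ the weight
\[
    w_t(J)=\frac{p_t}{J}\,\frac{\partial J}{\partial p_t}.
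\]
CE corresponds to $J=\prod_s p_s$, so $w_t^{\mathrm{CE}}=1$. As in \citet{ot2026direct}, varying $p_t$ rescales the other tactics at $x_{t-1}$ in proportion to $1-p_t$ and leaves the policy unchanged elsewhere. Throughout, we fix $t$ and write $p=p_t$.

\subsection{Pass@\texorpdfstring{$N$}{N}}

Pass@$N$ makes $N$ independent rollouts. One rollout reproduces $\tau^*$ with probability $a=\prod_s p_s$ and finds some proof with probability $P\ge a$. The surrogate weight $\widehat w_t(N)$ is that of $1-(1-a)^N$, and the deployed weight $w_t^\star(N)$ is that of $1-(1-P)^N$.

\begin{assumption}[Single visit]
\label{as:visit}
With probability one, no successful rollout visits a demonstrated state twice.
\end{assumption}

\begin{proposition}[Pass@$N$ Weights]
\label{prop:pass}
Under Assumption~\ref{as:visit}, there is a finite $B\ge0$, not depending on $N$, such that
\begin{equation}
    \widehat w_t(N)=h_N(a),\qquad
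    w_t^\star(N)=\Big(1-\frac BP\Big)h_N(P),\qquad
    h_N(x):=\frac{Nx(1-x)^{N-1}}{1-(1-x)^N}.
    \label{eq:pass}
\end{equation}
\end{proposition}

\begin{proof}
A successful trajectory samples at $x_{t-1}$ at most once, so its probability is a constant multiple of $p$, of $1-p$, or of $1=p+(1-p)$. Summing gives $P=pA+(1-p)B$ with $A,B\ge0$ free of $p$, and finite since $P\le 1$. Hence $p\,\partial_pP=P-B$, while $p\,\partial_pa=a$. The chain rule gives \eqref{eq:pass}.
\end{proof}

\subsection{Shared-Budget Search}

In the model for best-first search, only $\tau^*$ counts as a proof, and each step is retried until its demonstrated tactic is sampled. The numbers of misses $M_1,\ldots,M_L$ are independent, with
\[
    \Prob(M_s=m)=p_s(1-p_s)^m,\qquad m=0,1,2,\ldots
\]
Sampling the demonstrated tactic costs one expansion. The $j$th miss at step $s$ costs $D_{s,j}\in[1,\infty]$, including the off-trace excursion that follows it. An infinite cost represents \emph{absorption}: the search never returns. The total cost and the success probability at an integer budget $N\ge L$ are\footnote{This is the representation in Appendix~C of \citet{ot2026direct}, with their $T_s=M_s+1$ and $E_{s,j}=D_{s,j}-1$.}
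\[
    C=L+\sum_{s=1}^{L}\sum_{j=1}^{M_s}D_{s,j},
    \qquad
    J^{\trap}(N)=\Prob(C\le N)\ \ge\ \prod_s p_s>0.
\]
Write $w_t^{\trap}(N)$ for the weight of $J^{\trap}(N)$. In this model, $\widehat w_t(N)$ denotes the weight of the \emph{retry surrogate}, which is the special case $D_{s,j}\equiv1$.

\begin{assumption}[Excursions]
\label{as:exc}
Given $(M_1,\ldots,M_L)$, the joint law of the miss costs does not depend on $p_1,\ldots,p_L$, and the misses are absorbing independently, each miss at step $s$ with a fixed probability $q_s\in[0,1]$.
\end{assumption}

The original theorem also takes the finite costs to be bounded and $q_s<1$. We use neither restriction.

\begin{proposition}[Weights Count Misses]
\label{prop:miss}
Under Assumption~\ref{as:exc}, for every $N\ge L$,
\begin{equation}
    w_t^{\trap}(N)=1-\frac{p}{1-p}\,\E[M_t\mid C\le N].
    \label{eq:miss}
\end{equation}
\end{proposition}

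\begin{proof}
Every miss costs at least one expansion, so $J^{\trap}(N)$ is the finite sum
\[
    \sum_{m=0}^{N-L}\Prob(M_t=m,\ C\le N)
    =\sum_{m=0}^{N-L}p(1-p)^m\,\Prob(C\le N\mid M_t=m).
\]
The conditional probabilities on the right are free of $p$. Applying $p\,\partial_p$ therefore multiplies the $m$th term by $1-mp/(1-p)$. Divide by $J^{\trap}(N)$.
\end{proof}

\section{Approximation Error}
\label{sec:error}

We now compare the surrogate and deployed weights, keeping the theorem numbers of \citet{ot2026direct}.

\subsection{The Two Channels at a Fixed Budget}

The next two results are proved in Appendix~\ref{app:finite}. Neither is needed for the main theorem.

\paragraph{Bypass: other proofs lower the weight.} The Pass@$N$ surrogate overlooks every proof except $\tau^*$, and so can only overstate the importance of a demonstrated tactic.

\begin{theorem}[Bypass Deflation]
\label{thm:bypass}
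For Pass@$N$ with $N>1$, Assumption~\ref{as:visit} implies $w_t^\star(N)\le\widehat w_t(N)<1$. In particular, $|\widehat w_t(N)-w_t^\star(N)|<|1-w_t^\star(N)|$.
\end{theorem}

\paragraph{Trap: expensive misses raise the weight.} When all misses become equally more expensive, a successful run can afford fewer of them, which raises the right side of \eqref{eq:miss}.

\begin{theorem}[Shared-Budget Bracketing]
\label{thm:trap}
Suppose every miss has the same fixed cost $\kappa$, where $1\le\kappa\le\bar\kappa<\infty$. For each integer $N\ge L$, with fractional budgets rounded down,
\[
    \widehat w_t(N)\ \le\ w_t^{\trap}(N)\ \le\
    \widehat w_t\Big(L+\frac{N-L}{\bar\kappa}\Big)\ \le\ 1.
\]
\end{theorem}

\subsection{Large-Compute Scaling: How Often Does a Successful Run Miss?}

With unlimited compute, all that matters about a miss is whether the search returns from it. We keep the policy and the excursion laws fixed and let $N\to\infty$.

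\begin{theorem}[Large-Budget Limits]
\label{thm:scaling}
\leavevmode
\begin{enumerate}[topsep=2pt]
    \item[(i)] \textbf{Pass@$N$.} If Assumption~\ref{as:visit} holds, then $w_t^\star(N)\to0$ and $\widehat w_t(N)\to0$. Thus the surrogate's error $|\widehat w_t-w_t^\star|$ has limit $0$, and CE's error $|1-w_t^\star|$ has limit $1$.
    \item[(ii)] \textbf{Shared budget.} If Assumption~\ref{as:exc} holds, then
    \[
        w_t^{\trap}(N)\longrightarrow\omega_t:=\frac{q_t}{p_t+(1-p_t)q_t},
        \qquad
        \widehat w_t(N)\longrightarrow0.
    \]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For fixed $x\in(0,1]$, the numerator of $h_N(x)$ tends to $0$ and its denominator to $1$. Apply \eqref{eq:pass}.

(ii) The events $\{C\le N\}$ increase to $\{C<\infty\}$, the event that no miss is absorbing. Put $r=(1-p)(1-q_t)<1$. By independence, with $0^0=1$,
\[
    \Prob(M_t=m,\ C<\infty)=c\,p(1-p)^m(1-q_t)^m=c\,p\,r^m,
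\]
where $c>0$ is the probability that no miss at another step is absorbing. Monotone convergence in the numerator and in the denominator gives
\[
    \E[M_t\mid C\le N]
    =\frac{\E[M_t\mathbf 1\{C\le N\}]}{\Prob(C\le N)}
    \longrightarrow\frac{\sum_{m\ge0}m\,r^m}{\sum_{m\ge0}r^m}
    =\frac{r}{1-r}.
\]
Since $1-r=p+(1-p)q_t$, substituting into \eqref{eq:miss} yields
\[
    w_t^{\trap}(N)\longrightarrow
    1-\frac{p(1-q_t)}{p+(1-p)q_t}=\omega_t .
\]
The retry surrogate is a case of the same model with $q_t=0$, so $\widehat w_t(N)\to0$.
\end{proof}

\paragraph{The deployed weight need not be monotone.} The original proof of (ii) justifies exchanging limit and derivative by saying that the deployed weight inherits the surrogate's monotonicity in $N$ \citep[proof of Proposition~6(b)]{ot2026direct}. This can fail even with bounded excursions. Take $L=2$ and $p_s=q_s=\tfrac12$, and let a returning miss cost $2$ at the first step and $3$ at the second. At $N=3$, success requires $(M_1,M_2)=(0,0)$. Budget $4$ also allows $(1,0)$, and budget $5$ further allows $(0,1)$. A run with one returning miss at a given step is a quarter as likely as a run with no misses, so \eqref{eq:miss} gives
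\[
    w_1^{\trap}(3)=1,\qquad
    w_1^{\trap}(4)=1-\frac{1/4}{1+1/4}=\frac45,\qquad
    w_1^{\trap}(5)=1-\frac{1/4}{1+1/4+1/4}=\frac56 .
\]
The weight falls and then rises. The theorem is unaffected, since the proof above needs only the success \emph{events} to be monotone.

\section{Conclusion}

Under a shared budget, the weight of a tactic records how often successful runs miss it. With unlimited compute and no absorption, success places no constraint on the misses, and the weight is zero. Absorption changes the ratio of their geometric law from $1-p_t$ to $(1-p_t)(1-q_t)$, and the resulting drop in the mean produces the limiting error $\omega_t$. Log-concavity, effective budgets, and a case split on absorption are all unnecessary for this conclusion.

\paragraph{Limitations and Future Work.} Like the original theorem, our result holds the excursion laws fixed under differentiation and excludes alternative proofs from the shared-budget model. In deployed best-first search, node scores depend on the policy, so excursion costs may depend on it too. That dependence would add a term to \eqref{eq:miss}, which we have not analyzed.

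\appendix

\section{Finite-Budget Comparisons}
\label{app:finite}

This appendix derives the two fixed-budget theorems from the formulas of Section~\ref{sec:weights}.

\subsection{Pass@\texorpdfstring{$N$}{N}: a decreasing weight function}

\begin{proof}[Proof of Theorem~\ref{thm:bypass}]
We follow \citet{ot2026direct}. Since $1-(1-x)^N=x\sum_{k=0}^{N-1}(1-x)^k$,
\[
    h_N(x)=\frac{N}{\sum_{j=0}^{N-1}(1-x)^{-j}}\qquad(0<x<1).
\]
For $N>1$ we also have $h_N(1)=0$, so $h_N$ is decreasing on $(0,1]$ with values in $[0,1)$. As $B\ge0$ and $P\ge a$, \eqref{eq:pass} gives $w_t^\star\le h_N(P)\le h_N(a)=\widehat w_t<1$. Subtracting $w_t^\star$ gives the comparison of errors.
\end{proof}

\subsection{Shared budget: one extra token}

We use one textbook fact: from any initial state, the law of a finite, irreducible, aperiodic Markov chain converges to its stationary distribution \citep[Theorem~4.9]{levin2017}.

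\begin{proof}[Proof of Theorem~\ref{thm:trap}]
For $n\ge0$, let $\mu(n)=\E[M_t\mid M_1+\cdots+M_L\le n]$. This is nonnegative and depends only on $\lfloor n\rfloor$. With constant miss cost $\kappa$ we have $C=L+\kappa\sum_sM_s$. By \eqref{eq:miss}, the three weights in the theorem are therefore the values of $1-\frac{p}{1-p}\mu(n)$ at
\[
    n=N-L,\qquad n=\frac{N-L}{\kappa},\qquad n=\frac{N-L}{\bar\kappa}.
\]
It suffices to show that $\mu(n)\le\mu(n+1)$ for integers $n\ge0$.

Place $M_s$ tokens in box $s$ for $1\le s\le L$, and the unused $n-\sum_sM_s$ tokens in box $0$. Given $\sum_sM_s\le n$, the occupancies $m=(m_0,\ldots,m_L)$ sum to $n$ and have law
\[
    \nu_n(m)\propto\prod_{s=0}^{L}\lambda_s^{m_s},
    \qquad \lambda_0=1,\quad \lambda_s=1-p_s\ \ (s\ge1).
\]
Consider the chain that picks a box $i$ uniformly, independently picks a box $j$ with probability proportional to $\lambda_j$, and moves one token from $i$ to $j$ if box $i$ is nonempty. It is irreducible, and it is aperiodic because $i=j$ is possible. If such a move takes $m$ to $m'$, then $\nu_n(m)\lambda_j=\nu_n(m')\lambda_i$. This is detailed balance, so the law of the chain converges to $\nu_n$.

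Now add one marked token, which moves from $i$ to $j$ exactly when it is alone in the chosen box $i$. The unmarked tokens still follow the chain with $n$ tokens, and all tokens together follow the chain with $n+1$. At every time, the unmarked count in box $t$ is at most the total count there. Taking expectations and letting time tend to infinity gives $\mu(n)\le\mu(n+1)$.
\end{proof}

\end{document}
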